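# Towards Exact Weight Sharing with Noisy Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

A locally connected network can become convolutional if its neurons average their weights during a sleep phase. Pogodin et al. (2021) proposed an anti-Hebbian rule for this. They proved that with input noise of variance $\sigma^2$, its squared distance to a regularized solution is $O(1/t)+O(\sigma^2)$. Here we remove both the noise floor and the regularization bias. A modified Hebbian rule in the same circuit, given the noise covariance or a second noisy look at each pattern, converges to exactly shared weights. For $N$ neurons with $d$ inputs, its squared error is of order $\sigma^2\sqrt{d/(Nt)}$. Our main result is that this rate is optimal. With any positive amount of response noise, no rule that commutes with rotations of the input improves the dependence on $t$ or $d$, or on $N$ beyond a logarithmic factor. Such rules accumulate an error of order $\sqrt T$ over $T$ steps, whereas the optimum for rules that can address individual synapses is of order $\log T$.

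## 1 Introduction

Convolutional networks apply one filter at many locations, but real neurons have no direct way to copy a filter. Pogodin, Mehta, Lillicrap and Latham [1] suggested an indirect one, called dynamic weight sharing. During sleep, a pool of neurons receives a common pattern, an inhibitory neuron reports their mean response, and anti-Hebbian plasticity shrinks the differences between them.

This scheme has to tolerate noise, since no two neurons receive quite the same input. Theorem 1 of [1] shows that after $t$ steps with noise of variance $\sigma^2$,

$$\mathbb E\|W^t-W^*\|_F^2=O(1/t)+O(\sigma^2\|W^*\|_F^2).\tag{1}$$

Two errors remain however long the network sleeps. The first is the $\sigma^2$ term. The second lies in the target $W^*$, whose rows are not equal, because the rule anchors each neuron to its initial weights.

Here we ask whether exact sharing is possible, and how fast. We cancel the shrinkage caused by noise, which removes the second term of Eq. (1). We then let the anchor fade, which gives exact sharing at rate $t^{-1/2}$.

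That is slower than the $1/t$ familiar from stochastic gradient descent (SGD), but we prove that it is the best possible for a large class of rules, even with unlimited memory and computation. To average their weights, neurons must learn how their input spaces line up. They can only learn this by disagreeing, and disagreement is the error they are trying to remove.

## 2 Related work

The closest result is Eq. (1), and we know of no later improvement of it. The ingredients of our Hebbian rule are standard. Subtracting the noise covariance is used in bias-compensated adaptive filters [2], and a second look at the input is an instrumental variable. A fading anchor is iterative Tikhonov regularization [3]. Related schemes reach exact solutions in noisy wireless networks [4, 5], with squared error of order $t^{-1/2}$ in [4]. Our contribution is the dependence on $N$ and $d$ in the circuit of [1], together with a lower bound for a whole class of rules.

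Rotation invariance is a known source of lower bounds in supervised learning [6, 7], where it affects the dependence on dimension. In our problem it changes the exponent of time. The trade-off between error and information resembles the $\sqrt T$ lower bound in adaptive control [8].

Our proof also builds on Hadar, Liu, Polyanskiy and Shayevitz [9]. They bound what two parties can learn about a correlation $\rho$ by $\rho^2$ times the information they exchange, and they use common randomness to shift correlations. We need a variant of their inequality, with the divergence reversed and the information measured under independence, and prove it by optimal transport.

Finally, we compare with a rule that addresses synapses one at a time. It amplifies a shrinking residual, an idea from feedback coding [10]. Geometric convergence with compressed or scalar messages is known when senders control their messages exactly [11, 12]. We use this rule to show that the symmetry assumption in our lower bound is needed.

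## 3 Weight sharing with noisy inputs

### 3.1 Local rules in a noisy layer

Consider $N\ge2$ neurons with weights $w_i^t\in\mathbb R^d$, the rows of $W^t$. At step $t=0,1,\dots$, their inputs and responses are

$$x_i^t=x^t+\epsilon_i^t,\qquad z_i^t=\langle w_i^t,x_i^t\rangle+\xi_i^t,\qquad \bar z^t=\frac1N\sum_i z_i^t.\tag{2}$$

All patterns $x^t$ and noises $\epsilon_i^t,\xi_i^t$ are independent, with laws that do not depend on $t$. The noises have zero mean, $x$ and $\epsilon_i$ have finite fourth moments, and $\mathbb E\xi_i^2\le\nu^2$. We write $C=\mathbb E\,xx^\top$ and $\Sigma_i=\mathbb E\,\epsilon_i\epsilon_i^\top$. In [1], $x$ is uniform on a finite list, $\Sigma_i=\sigma^2I$ and $\nu=0$.

A *local rule* is any collection of measurable maps

$$w_i^t=F_i^t\big(w_i^{\rm init},\,(x_i^{t'},z_i^{t'},\bar z^{t'})_{t'<t},\,\omega\big),\tag{3}$$

where $\omega$ is an independent random seed shared by all neurons. The goal is the mean initial weight, $\mu=\frac1N\sum_iw_i^{\rm init}$. The initial spread, the error and the accumulated error are

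$$\Delta^2=\frac1N\sum_i\|w_i^{\rm init}-\mu\|^2,\qquad \mathcal E_t=\frac1N\sum_i\mathbb E\|w_i^t-\mu\|^2,\qquad \mathcal R_T=\sum_{t<T}\mathcal E_t .$$

### 3.2 Regularized versus exact weight sharing

The rule of [1] starts at $W^0=W^{\rm init}$ and iterates

$$w_i^{t+1}=w_i^t-\eta_t\big[(z_i^t-\bar z^t)x_i^t+\gamma(w_i^t-w_i^{\rm init})\big].\tag{4}$$

Its noiseless fixed point is $w_i^*=\mu+\gamma(C+\gamma I)^{-1}(w_i^{\rm init}-\mu)$.

Isotropic noise acts on Eq. (4) as weight decay of strength $s=(1-1/N)\sigma^2$. A weak anchor then lets the mean shrink, and a strong one keeps the neurons apart. For $C=I$ and $s\le1/4$, the limiting error is at least $\frac s4\min(\|\mu\|,\Delta)^2$ for every $\gamma>0$ (Appendix A.1). So no choice of $\gamma$ gives exact sharing.

## 4 A Hebbian rule without a noise floor

We keep the circuit and the initialization, and use

$$w_i^{t+1}=w_i^t-\eta_t\big[g_i^t+\gamma_t(w_i^t-w_i^{\rm init})\big],\qquad g_i^t=(z_i^t-\bar z^t)x_i^t-\Big(1-\frac1N\Big)\Sigma_iw_i^t.\tag{5}$$

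For isotropic noise, the new term scales all synapses of a neuron equally.

If $\Sigma_i$ is unknown, it is enough for the pattern to last long enough to be seen twice. We then take

$$g_i^t=(z_i^t-\bar z^t)(x^t+\tilde\epsilon_i^t),\tag{6}$$

where $\tilde\epsilon_i^t$ is an independent copy of $\epsilon_i^t$.

With constant $\gamma$, both versions satisfy $\mathbb E\|W^t-W^*\|_F^2=O(1/t)$. With $\gamma_t\propto t^{-1/4}$ and full rank $C$, they converge to $\mu$ itself (Theorem 1, Appendix A.2). For example, with $C=I$, isotropic Gaussian noise, $\nu=0$ and a tuned anchor,

$$\mathcal E_t\le\frac53\,\sigma^2\|\mu\|\,\Delta\sqrt{\frac{d+2}{Nt}}+O(t^{-3/4}).\tag{7}$$

### 4.1 No coordinate-free rule is faster

Call a local rule *coordinate-free* if it commutes with rotations. That is, applying $Q\in SO(d)$ to $w_i^{\rm init}$ and to every $x_i^{t'}$ in Eq. (3), with the other arguments fixed, turns $w_i^t$ into $Qw_i^t$.

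This class contains Eq. (4), and Eq. (5) for isotropic noise. More generally, it contains every rule that forms linear combinations of the neuron's initial weight and past inputs, with coefficients that depend arbitrarily on responses and inner products. Momentum, averaging, sliding thresholds, weight normalization and hidden weight vectors are all allowed.

Consider the *Gaussian layer*, in which

$$x\sim\mathcal N(0,I),\quad \epsilon_i\sim\mathcal N(0,\sigma^2I),\quad \xi_i\sim\mathcal N(0,\nu^2),\qquad 0<\nu\le\sigma\le1,\quad d,N\ge3.$$

Let $\mathcal W$ be the set of initial weights with $\|w_i^{\rm init}-e_1\|\le\Delta_0$ for all $i$, where $e_1,\dots,e_d$ is the standard basis and $0<\Delta_0\le1$. Our main result (Theorem 2, Appendix B) is that for all large $T$,

$$\frac{\sigma^2\Delta_0}{2040}\sqrt{\frac{(d-2)T}{\Gamma N}}\ \le\ \inf_{\text{coordinate-free}}\ \sup_{\mathcal W}\ \mathcal R_T\ \le\ 10\,\sigma^2\Delta_0\sqrt{\frac{dT}{N}},\tag{8}$$

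where $\Gamma=\sigma^{-2}+\log(2N\sigma^2/\nu^2)$. At fixed noise levels, the two sides differ by $O(\sqrt{\log N})$. In particular, no coordinate-free rule has worst-case error $\mathcal E_t=o(t^{-1/2})$.

The response noise enters only through a logarithm. Even for $\nu=T^{-100}$, the lower bound is of order $\sqrt{T/\log T}$.

### 4.2 A faster rule that uses synapse labels

Suppose instead that each synapse knows its position $j$ in the receptive field, and that a common clock cycles through the positions. Neurons can then move weight from a private store to a common one while conserving the total exactly. The common store converges to $\mu$ geometrically, without knowledge of the noise covariance. In the Gaussian layer this gives (Theorem 3, Appendix C)

$$\inf_{\text{local}}\ \sup_{\mathcal W}\ \mathcal R_T=\Theta(\log T).\tag{9}$$

The $\sqrt T$ in Eq. (8) is therefore the cost of having to learn which synapses correspond to which.

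## 5 Discussion

We showed that input noise does not prevent exact weight sharing, and found the optimal dependence on sleep time with and without synapse labels.

Our results have several limitations. First, the Hebbian rule needs either the noise covariance or a second look. The rule with labels needs neither, but it is less plausible biologically. Second, the lower bounds use Gaussian patterns and positive response noise, and we do not claim them for $\nu=0$. Third, they concern error throughout sleep, so a rule may do better at one chosen time by doing worse earlier. Finally, Eq. (8) leaves a gap of order $\sqrt\Gamma$, so the optimal dependence on $\sigma$ as $\sigma\to0$ remains open.

# Appendices

## A Hebbian weight sharing

Let $\bar w=\frac1N\sum_iw_i$ and $\delta_i=w_i-\bar w$. We write $\mathbb E_t$ for expectation given the steps before $t$, and $K$ for constants that do not depend on $t$. By independence,

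$$\mathbb E_t\big[(z_i-\bar z)x_i\big]=C\delta_i+(1-1/N)\Sigma_iw_i .$$

Hence $\mathbb E_tg_i=C\delta_i$ for Eq. (5), and the same holds for Eq. (6). Each update is affine in $W^t$, with square-integrable coefficients that are independent of the past.

### A.1 Constant anchor

**Proposition 1.** *Let $\gamma_t=\gamma>0$ and $\eta_t=1/(\gamma(t+1))$.*

*(a) Eq. (5), with either choice of $g_i$, satisfies $\mathbb E\|W^t-W^*\|_F^2=O(1/t)$.*

*(b) For $\Sigma_i=\sigma^2I$, Eq. (4) converges at the same rate to*

$$w_i^\infty=\frac{\gamma}{\gamma+s}\,\mu+\gamma\big(C+(\gamma+s)I\big)^{-1}(w_i^{\rm init}-\mu).$$

*Proof.* The operator $(AW)_i=C\delta_i$ is symmetric and positive semidefinite. The mean update direction is $(A+\gamma)W-\gamma W^{\rm init}$ in (a), and $(A+\gamma+s)W-\gamma W^{\rm init}$ in (b). It vanishes at the stated limit. The mean squared distance $a_t$ to that limit therefore obeys

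$$a_{t+1}\le(1-2\gamma\eta_t+K\eta_t^2)a_t+K\eta_t^2 .$$

As $2\gamma\eta_t=2/(t+1)$, induction gives $a_t=O(1/t)$. ∎

For $C=I$, the limiting error in (b) is

$$\|\mu\|^2\Big(\frac{s}{\gamma+s}\Big)^2+\Delta^2\Big(\frac{\gamma}{1+\gamma+s}\Big)^2 .$$

Let $s\le1/4$. If $\gamma+s\le2\sqrt s$, the first ratio is at least $\sqrt s/2$. Otherwise the second is at least $(2\sqrt s-s)/(1+2\sqrt s)\ge\sqrt s/2$. This proves the claim in Section 3.2.

### A.2 Fading anchor

Let $n_i=\langle\mu,\epsilon_i\rangle+\xi_i$. Let $q>0$ be an upper bound on $\mathbb E[n_i^2\|\epsilon_i\|^2]$ and on $\mathbb En_j^2\,\mathbb E\|\epsilon_i\|^2$, for all $i,j$. For isotropic Gaussian input noise, both are at most

$$\sigma^4\|\mu\|^2(d+2)+\sigma^2\nu^2d.\tag{10}$$

**Theorem 1.** *Suppose $C\succeq\lambda I$ with $\lambda>0$. Fix $\bar\gamma>0$, and set*

$$\tau=t+t_0,\qquad\gamma_t=\bar\gamma\,\tau^{-1/4},\qquad\eta_t=\frac1{\gamma_t(\tau+1)},$$

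*with $t_0\ge1$ large enough that $\eta_t(\|C\|+\gamma_t)\le1$ for all $t$. Then, for any initial weights and either choice of $g_i$, Eq. (5) satisfies*

$$\mathcal E_t\le\Big(\frac{\bar\gamma^2\Delta^2}{\lambda^2}+\frac{2q}{3N\bar\gamma^2}\Big)\tau^{-1/2}+O(\tau^{-3/4}).$$

*The remainder is uniform over bounded sets of initial weights. For $\bar\gamma^4=q\lambda^2/(N\Delta^2)$, the first term is $\frac{5\Delta}{3\lambda}\sqrt{q/(N\tau)}$.*

*Proof.* Write $\mathcal E_t=M_t+D_t$, where $M_t=\mathbb E\|\bar w^t-\mu\|^2$ and $D_t=\frac1N\sum_i\mathbb E\|\delta_i^t\|^2$.

**Recursions.** The average $\bar g=\frac1N\sum_ig_i$ has $\mathbb E_t\bar g^t=0$, and

$$(\tau+1)(\bar w^{t+1}-\mu)=\tau(\bar w^t-\mu)-\bar g^t/\gamma_t.\tag{11}$$

Thus $M_{t+1}\le M_t+K\eta_t^2(1+\mathcal E_t)$.

For the deviations, $\mathbb E_t\delta_i^{t+1}=(I-\eta_t(C+\gamma_tI))\delta_i^t+\eta_t\gamma_t\delta_i^0$, and the matrix has norm at most $1-\eta_t\lambda$. Put $f_t=(\gamma_t\Delta/\lambda)^2$. The triangle inequality and convexity of the square give

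$$D_{t+1}\le(1-\eta_t\lambda)D_t+\eta_t\lambda f_t+K\eta_t^2(1+\mathcal E_t).\tag{12}$$

So $1+M_t+\max(D_t,f_0)$ grows by a factor of at most $1+2K\eta_t^2$ per step. Since $\eta_t\asymp\tau^{-3/4}$ is square-summable, $\mathcal E_t$ is bounded.

**Deviations.** Both $f_t-f_{t+1}$ and $\eta_t^2$ are $O(\tau^{-3/2})$. By Eq. (12),

$$D_{t+1}-f_{t+1}\le(1-\eta_t\lambda)(D_t-f_t)+K\tau^{-3/2}.$$

Induction gives $D_t\le f_t+O(\tau^{-3/4})$.

**Mean.** Summing Eq. (11) from $\bar w^0=\mu$, and using orthogonality of martingale increments,

$$M_t=\tau^{-2}\sum_{t'<t}\mathbb E\|\bar g^{t'}\|^2/\gamma_{t'}^2.\tag{13}$$

This is $O(\tau^{-1/2})$, so $\mathcal E_t=O(\tau^{-1/2})$.

To find the constant, evaluate $\bar g$ at $w_1=\dots=w_N=\mu$. The pattern $x$ cancels, because $\sum_i(z_i-\bar z)=0$. For Eq. (5) we get

$$\bar g=\frac{N-1}{N^2}\sum_i(n_i\epsilon_i-\Sigma_i\mu)-\frac1{N^2}\sum_{i<j}(n_j\epsilon_i+n_i\epsilon_j).$$

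All summands are orthogonal in $L^2$, so

$$\mathbb E\|\bar g\|^2\le\frac{(N-1)^2q+2(N-1)q}{N^3}\le\frac qN .$$

For Eq. (6) we get $\bar g=\frac1N\sum_i(n_i-\bar n)\tilde\epsilon_i$, with $\bar n$ the mean of the $n_i$. The same bound follows from $\sum_i(n_i-\bar n)^2\le\sum_in_i^2$.

As $\bar g$ is affine in the weights,

$$\mathbb E\|\bar g^t\|^2\le\big(\sqrt{q/N}+K\sqrt{\mathcal E_t}\big)^2=q/N+O(\tau^{-1/4}).$$

Inserting this in Eq. (13), with $\sum_{t'<t}\sqrt{t'+t_0}\le\frac23\tau^{3/2}$, gives $M_t\le\frac{2q}{3N\bar\gamma^2}\tau^{-1/2}+O(\tau^{-3/4})$. ∎

## B Optimality among coordinate-free rules

We write $\mathrm{KL}$ for relative entropy and $\mathsf I$ for mutual information, both in nats.

### B.1 Detecting a weak correlation

Let $\phi=\mathcal N(0,I_m)$ and $0\le\rho<1$. Let $(G,G')$ be jointly Gaussian with marginals $\phi$ and $\mathbb E\,G G'^\top=\rho I$. Their density $K_\rho$ with respect to $\phi\otimes\phi$ satisfies

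$$\log K_\rho(x,y)=-\frac m2\log(1-\rho^2)-\frac{\rho^2(\|x\|^2+\|y\|^2)-2\rho\langle x,y\rangle}{2(1-\rho^2)}.$$

We use two classical inequalities.

- *Talagrand [13].* Any law $P$ can be coupled with $\phi$ at mean squared distance at most $2\,\mathrm{KL}(P\|\phi)$.
- *Gebelein [14].* For square-integrable $f$ and $f'$, $|\mathrm{Cov}(f(G),f'(G'))|\le\rho\sqrt{\mathrm{Var}f(G)\,\mathrm{Var}f'(G')}$.

**Lemma 1.** *Let $X,Y\sim\phi$ be independent, and also conditionally independent given $\Pi$. Let $P_\Pi$ be the law of $X$ given $\Pi$. Then*

$$-\mathbb E\log\int K_\rho(x,Y)\,P_\Pi(dx)\le\frac{2\rho^2}{1-\rho^2}\,\mathsf I(X,Y;\Pi).$$

*Proof.* Let $P'_\Pi$ be the law of $Y$ given $\Pi$, and put $J_\Pi=\mathrm{KL}(P_\Pi\|\phi)+\mathrm{KL}(P'_\Pi\|\phi)$. Then $\mathbb EJ_\Pi=\mathsf I(X,Y;\Pi)$, which we may assume finite.

Fix a value of $\Pi$. Using Talagrand's couplings with independent randomness, draw $\hat X=G+\zeta\sim P_\Pi$ from $G$ and $\hat Y=G'+\zeta'\sim P'_\Pi$ from $G'$. Then

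$$S:=\mathbb E\|\zeta\|^2+\mathbb E\|\zeta'\|^2\le2J_\Pi .$$

The Gibbs variational inequality, applied to the law of $\hat X$ given $\hat Y$, gives

$$-\mathbb E\log\int K_\rho(x,\hat Y)P_\Pi(dx)\le \mathsf I(\hat X;\hat Y)-\mathbb E\log K_\rho(\hat X,\hat Y).$$

By data processing, $\mathsf I(\hat X;\hat Y)\le\mathsf I(G;G')=-\frac m2\log(1-\rho^2)$. So the right side is at most

$$\frac{\mathbb E\big[\rho^2(\|\hat X\|^2+\|\hat Y\|^2)-2\rho\langle\hat X,\hat Y\rangle\big]}{2(1-\rho^2)}=\frac{\rho^2S-2\rho\,\mathbb E\langle\zeta,\zeta'\rangle}{2(1-\rho^2)}.$$

The other terms cancel because $\mathbb E\langle G,G'\rangle=\rho m$, $\mathbb E\langle G',\zeta\rangle=\rho\,\mathbb E\langle G,\zeta\rangle$ and $\mathbb E\langle G,\zeta'\rangle=\rho\,\mathbb E\langle G',\zeta'\rangle$.

Gebelein's inequality, applied to each coordinate of $\mathbb E[\zeta|G]$ and $\mathbb E[\zeta'|G']$, gives $\mathbb E\langle\zeta,\zeta'\rangle\ge\langle\mathbb E\zeta,\mathbb E\zeta'\rangle-\rho S/2$. Our bound for this value of $\Pi$ is therefore at most

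$$\frac{2\rho^2J_\Pi-\rho\,\langle\mathbb E[X|\Pi],\mathbb E[Y|\Pi]\rangle}{1-\rho^2}.$$

By conditional independence, the inner product averages over $\Pi$ to $\mathbb E\langle X,Y\rangle=0$. ∎

### B.2 The minimax rate

**Theorem 2.** *In the Gaussian layer, for every $T\ge d/(\sigma\Delta_0)^2$, every coordinate-free rule satisfies*

$$\sup_{\mathcal W}\mathcal R_T\ge\frac{\sigma^2\Delta_0}{2040}\sqrt{\frac{(d-2)T}{\Gamma N}},\qquad \Gamma=\frac1{\sigma^2}+\log\frac{2N\sigma^2}{\nu^2}.$$

*The rule may depend on $T,N,d,\sigma,\nu$ and $\Delta_0$. Conversely, Eq. (5) attains the upper bound in Eq. (8) for all large $T$.*

*Proof.* On $\mathcal W$ we have $\Delta\le\Delta_0$ and $\|\mu\|\le2$, so Eq. (10) allows $q=8\sigma^4d$. Summing Theorem 1 with $\bar\gamma^4=q/(N\Delta_0^2)$ gives the upper bound, since $\frac{10}3\sqrt8<10$. The rest of the proof is the lower bound.

**Initial weights.** Let $n=\lfloor N/3\rfloor$, so that $2n/N\ge2/5$. Define $\kappa,h>0$ by

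$$\kappa^2=\frac{\sigma^2\Delta_0}{170}\sqrt{\frac{d-2}{\Gamma NT}}=\Big(\frac{2n}N\Big)^2\Delta_0^2h^2(d-2).$$

Using $\Gamma\ge\sigma^{-2}$ and the assumption on $T$,

$$h^2\le\frac{25\kappa^2}{4\Delta_0^2(d-2)},\qquad h^2(d-2)<1,\qquad \frac{24h^2}{\sigma^4}\le\frac12.\tag{14}$$

For $\theta=(\theta_3,\dots,\theta_d)\in\{\pm1\}^{d-2}$ and $i\le2n$, set

$$w_i^{\rm init}=e_1+\Delta_0u_i,\qquad u_i=(-1)^i\sqrt{1-h^2(d-2)}\;e_2+h\sum_{k\ge3}\theta_ke_k .$$

Each $u_i$ is a unit vector. The remaining neurons, which we call *observers*, start at $e_1$. There are at least $N/3$ of them. These weights lie in $\mathcal W$, and

$$\mu=e_1+\frac{\kappa}{\sqrt{d-2}}\sum_{k\ge3}\theta_ke_k,\qquad\|\mu-e_1\|=\kappa .$$

We must show that $\mathcal R_T\ge T\kappa^2/12$ for some $\theta$. We may therefore assume that $\mathcal R_T\le T\kappa^2$ for every $\theta$. Then

$$\sum_{t<T}\sum_j\mathbb E\|w_j^t-e_1\|^2\le4NT\kappa^2.\tag{15}$$

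Let $V$ consist of $\omega$ and, for all $t<T$, the patterns $x^t$, all responses and the observers' inputs. An observer's weights are functions of $V$ that do not depend on $\theta$.

Fix $\theta$ and $k$. Let $P$ be the law of the network under $\theta$, and $P'$ its law after flipping $\theta_k$. We will show that $\mathrm{KL}(P_V\|P'_V)\le1/2$. Until the last step, expectations are under $P$.

**From weights to inputs.** Flipping $\theta_k$ moves $u_i$ by $2h$. It is thus a rotation $Q_i^{-1}$ in the plane spanned by $u_i$ and $e_k$. This plane is orthogonal to $e_1$. The map $Q_i-I$ is $2h$ times an orthogonal map on the plane, and is zero on its orthogonal complement.

Since the rule is coordinate-free, a neuron with initial weight $Q_i^{-1}w_i^{\rm init}$ and inputs $x_i^t$ gives the same responses as one with initial weight $w_i^{\rm init}$ and inputs $Q_ix_i^t$. The noise is isotropic. So $P'_V$ is also the law of $V$ when we keep the initial weights of $\theta$ and use the inputs

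$$x_i^t=Q_ix^t+\epsilon_i^t,\qquad i\le2n.\tag{16}$$

Let $P^{(i)}$ be the law when Eq. (16) is applied to neuron $i$ alone.

**One neuron at a time.** Under $P$, condition on $\omega$, the patterns and all responses. The conditional density of the inputs is proportional to

$$\prod_i\prod_{t<T}\exp\Big(-\frac{\|x_i^t-x^t\|^2}{2\sigma^2}-\frac{(z_i^t-\langle w_i^t,x_i^t\rangle)^2}{2\nu^2}\Big).$$

By locality, the $i$-th factor involves only the inputs of neuron $i$. The $N$ input sequences are therefore conditionally independent.

The likelihood ratio $\Lambda_i=dP^{(i)}/dP$ depends only on the patterns and the inputs of neuron $i$. The likelihood ratio for Eq. (16) as a whole is $\prod_{i\le 2n}\Lambda_i$. Hence $dP'_V/dP_V=\prod_{i\le2n}\mathbb E[\Lambda_i|V]$, and

$$\mathrm{KL}(P_V\|P'_V)=\sum_{i\le2n}\mathrm{KL}(P_V\|P_V^{(i)}).\tag{17}$$

**Reduction to Lemma 1.** Fix $i\le2n$. Let $a^2=\sigma^2/(2+\sigma^2)$, $b^2=\sigma^2/2$ and $c^2=1+\sigma^2/2$. Under $P$ we can generate

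$$x^t=H^t/c+aY^t,\qquad x_i^t=cH^t+bX^t,$$

with $H^t,X^t,Y^t$ independent standard Gaussians. Comparing covariances, the same formulas generate $P^{(i)}$ if we instead take $\mathbb E\,X^tY^{t\top}=(Q_i-I)/(ab)$.

Let $X_\parallel,Y_\parallel\in\mathbb R^{2T}$ collect the components in the plane of $Q_i$. After an orthogonal change of coordinates for $Y_\parallel$, the likelihood ratio of these two constructions is $K_\rho(X_\parallel,Y_\parallel)$, where

$$\rho^2=\frac{4h^2}{a^2b^2}\le\frac{24h^2}{\sigma^4}\le\frac12 .$$

Let $y^t=\frac1{N-1}\sum_{j\ne i}z_j^t$, and define

$$\Pi=\big(\omega,(H^t,z_i^t,y^t)_{t<T}\big),\qquad B=\big(Y^t,(\epsilon_j^t,z_j^t)_{j\ne i}\big)_{t<T}.$$

Under $P$, the density of $X$ given $(\Pi,B)$ is proportional to

$$\prod_{t<T}\exp\Big(-\frac{\|X^t\|^2}2-\frac{(z_i^t-\langle w_i^t,x_i^t\rangle)^2}{2\nu^2}\Big).$$

This depends only on $X$ and $\Pi$, because neuron $i$ hears the others only through $y$. So $X$ and $B$ are independent given $\Pi$. As $V$ is a function of $(\Pi,B)$, data processing and Lemma 1 give

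$$\mathrm{KL}(P_V\|P_V^{(i)})\le-\mathbb E\log\mathbb E[K_\rho\,|\,\Pi,B]\le\frac{96h^2}{\sigma^4}\,\mathsf I_i,\qquad\mathsf I_i=\mathsf I(X_\parallel,Y_\parallel;\Pi).\tag{18}$$

**Information costs error.** Let $\mathcal G_t$ be generated by $\omega$ and all of $H,X,Y,(\epsilon_j)_{j\ne i},\xi$, with the following exceptions at step $t$: the response noises, and the first coordinates of $X^t$, $Y^t$ and the $\epsilon_j^t$. Then $\mathcal G_t$ determines $X_\parallel$, $Y_\parallel$, the earlier responses and $W^t$.

Given $\mathcal G_t$, the variables $z_i^t$ and $y^t$ are independent Gaussians, with respective variances

$$b^2(w^t_{i1})^2+\nu^2\qquad\text{and}\qquad a^2\Big(\frac{\sum_{j\ne i}w^t_{j1}}{N-1}\Big)^2+\frac{\sigma^2\sum_{j\ne i}(w^t_{j1})^2}{(N-1)^2}+\frac{\nu^2}{N-1}.$$

We compare them with the conditional law they would have if all weights were $e_1$. This reference law depends only on $H^t$. Since $(\omega,H)$ is independent of $(X,Y)$, the chain rule bounds $\mathsf I_i$ by the sum over $t$ of the expected divergences from the reference.

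Consider either variable, and put

$$\ell=\|w_i^t-e_1\|^2\ \text{ for }z_i^t,\qquad \ell=\frac1{N-1}\sum_{j\ne i}\|w_j^t-e_1\|^2\ \text{ for }y^t .$$

Let $v$ be its conditional standard deviation, $v_0$ that of the reference, $r=v/v_0$, and $\psi$ the difference of the means. The divergence is

$$\frac{\psi^2}{2v_0^2}+\frac{(r-1)^2}2+(r-1-\log r),\qquad\text{with }\ \frac{\sigma^2}3\le v_0^2\le\frac{3\sigma^2}2 .$$

We bound the three terms in turn.

1. The difference $\psi$ is an average of terms $\langle w_j^t-e_1,\mathbb E[x_j^t|\mathcal G_t]\rangle$. The second vector is independent of $W^t$, centered, and has covariance at most $2I$. So $\mathbb E\psi^2\le2\,\mathbb E\ell$.

2. The variance formulas express $v$ as the Euclidean norm of a vector that is affine in the weights. The reverse triangle inequality gives $(v-v_0)^2\le v_0^2\ell$, that is, $(r-1)^2\le\ell$.

3. Let $L=\log(2N\sigma^2/\nu^2)>1$. If $r\ge1/2$, then $r-1-\log r\le(r-1)^2$. If $r<1/2$, then $v^2\ge\nu^2/N$ gives $r-1-\log r\le L/2\le2L(r-1)^2$.

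The expected divergence is thus at most $(3\sigma^{-2}+\frac12+2L)\,\mathbb E\ell\le3\Gamma\,\mathbb E\ell$. Summing over both variables, over $t$ and over $i$, and using Eq. (15),

$$\sum_{i\le2n}\mathsf I_i\le6\Gamma\sum_{t<T}\sum_j\mathbb E\|w_j^t-e_1\|^2\le24\,\Gamma NT\kappa^2.\tag{19}$$

**Combining the bounds.** Eqs. (14) and (17)–(19) give

$$\mathrm{KL}(P_V\|P'_V)\le\frac{14400\,\Gamma NT\kappa^4}{\sigma^4\Delta_0^2(d-2)}=\frac{14400}{170^2}<\frac12 .$$

By Pinsker's inequality, the total variation distance is at most $1/2$, for every $\theta$ and $k$.

We finish with Assouad's argument. Draw $\theta$ uniformly. For an observer $j$ and any $t<T$, the sign of $w_{jk}^t$ differs from $\theta_k$ with probability at least $1/4$. Each such mistake adds at least $\kappa^2/(d-2)$ to $\|w_j^t-\mu\|^2$. Summing over $k$, over the observers and over $t$, the average of $\mathcal R_T$ over $\theta$ is at least $T\kappa^2/12$. ∎

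## C Weight sharing with synapse labels

Assume that $\mathbb E|\langle x,e_j\rangle|\ge\alpha>0$ and $\mathbb E\,x_{ij}^2\le m_2$ for all $i,j$, where $x_{ij}=\langle x_i,e_j\rangle$. Then $\alpha^2\le m_2$. Set

$$\eta=\frac{\alpha}{3m_2},\qquad\beta=\frac{\eta\alpha}{12},\qquad G_n=(1-\beta)^{-n/2}.$$

Synapse $(i,j)$ stores a private value $p_{ij}$, initially $w_{ij}^{\rm init}$, and its own copy of a common value $c_j$, initially $0$. Sweep $n=0,1,\dots$ takes $2d$ steps. For each $j$, first with $a=1$ and then with $a=-1$, the neurons respond with the weights $w_i=G_n(ap_{ij})_+e_j$ and update

$$p_{ij}\leftarrow p_{ij}-\frac{\eta a}{G_n}\operatorname{sign}(\bar z)\,z_i,\qquad c_j\leftarrow c_j+\frac{\eta a}{G_n}|\bar z| .$$

**Theorem 3.** *After $n$ sweeps,*

$$\mathbb E\|c-\mu\|^2\le(1-\beta)^n\Big(\frac{\|W^{\rm init}\|_F^2}N+\frac{2688\,d\nu^2}{\alpha^2}\Big).$$

*If the neurons hold $w_i=c$ for $\lceil G_n^2\rceil$ steps after sweep $n$, then $\mathcal R_T=O(\log T)$. In the Gaussian layer, every local rule has $\sup_{\mathcal W}\mathcal R_T\ge\frac{d\nu^2}{5N}\log T$ for all large $T$.*

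*Proof.* The update conserves $c_j+\frac1N\sum_ip_{ij}=\mu_j$. Fix $j$, and let $L=\frac1N\sum_i|p_{ij}|$, so that $|c_j-\mu_j|\le L$.

**One step.** Let $u_i=(ap_{ij})_+$, with mean $\bar u\le L$. Put $\Xi=\frac1N\sum_i|\xi_i|/G_n$ and $\nu_n=\nu/G_n$. Using $|1-y|\le1-y+y^2/2$, the new value $L'$ satisfies

$$L'-L\le-\eta\Big|\frac1N\sum_iu_ix_{ij}\Big|+\frac{\eta^2}{2N}\sum_iu_ix_{ij}^2+3\eta\Xi .$$

Condition on the past. By Jensen's inequality given $x$, the absolute value has mean at least $\alpha\bar u$. Also $\mathbb E(L'-L)^2\le2\eta^2(m_2\bar u^2+\nu_n^2)$. Since $\eta m_2=\alpha/3$,

$$\mathbb EL'\le L+3\eta\nu_n,\qquad\mathbb EL'^2\le L^2-\eta\alpha\bar u^2+6\eta\nu_nL+2\eta^2\nu_n^2 .$$

**Two steps.** In the step with $a=1$, negative entries move only through response noise. So the two values of $\bar u$ satisfy $\bar u_++\bar u_-+\eta\Xi\ge L$, with $\Xi$ taken from the first step. This gives $\mathbb E(\bar u_+^2+\bar u_-^2)\ge L^2/3-\eta^2\nu_n^2$. Using $\eta\alpha\le1/3$, the value $L''$ after both steps obeys

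$$\mathbb EL''^2\le\Big(1-\frac{\eta\alpha}3\Big)L^2+12\eta\nu_nL+23\eta^2\nu_n^2\le(1-2\beta)L^2+\frac{2688\,\beta\nu_n^2}{\alpha^2}.$$

Induction on $n$, followed by a sum over $j$, proves the first claim.

During a sweep, $\frac1N\sum_i\|w_i\|^2\le NG_n^2L^2$ for the current $L$, and this has bounded expectation. So each sweep, together with the hold after it, adds $O(1)$ to $\mathcal R_T$. There are $O(\log T)$ sweeps before step $T$.

**Lower bound.** Draw $w_1^{\rm init}$ uniformly from the ball of radius $\Delta_0$ around $e_1$, and start the other neurons at $e_1$. Let $\bar{\mathcal R}$ be the average of $\mathcal R_T$. Let $V$ now consist of $\omega$ and all inputs and responses before step $T$.

At each step, only $z_1^t$ carries new information about $\mu$. The weight $w_2^t$ is determined by the earlier part of $V$. Comparing the law of $z_1^t$ with $\mathcal N(\langle w_2^t,x_1^t\rangle,\nu^2)$ gives

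$$\mathsf I(\mu;V)\le\sum_{t<T}\frac{\mathbb E\langle w_1^t-w_2^t,x_1^t\rangle^2}{2\nu^2}\le\frac{2N\bar{\mathcal R}}{\nu^2}.$$

As Gaussians maximize entropy at a given second moment, $\mathbb E\|w_2^t-\mu\|^2\ge c_0e^{-2\mathsf I(\mu;V)/d}$ for $t<T$, where $c_0>0$ depends only on $d$, $N$ and $\Delta_0$. Therefore

$$\bar{\mathcal R}\ge\frac{c_0T}N\exp\Big(-\frac{4N\bar{\mathcal R}}{d\nu^2}\Big).$$

If $\bar{\mathcal R}<\frac{d\nu^2}{5N}\log T$, the right side is at least $c_0T^{1/5}/N$, which is a contradiction for large $T$. ∎
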